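# Strassen's theorem for martingales with bounded increments, up to a factor of three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the existence problem for martingale transport plans with bounded increments is decided by call options alone. On the line, the condition $\alpha\le_{cx}\beta\le_{cx}\alpha*\frac12(\delta_{-a}+\delta_a)$ is necessary for a martingale coupling of $\alpha$ and $\beta$ with $|Y-X|\le a$. First, we prove that it is sufficient for a martingale coupling with $|Y-X|\le 3a$, and that the constant $3$ is optimal. A version holds for state-dependent constraints. Next, we compute the least $L^p$ norm of the increment up to a universal factor for every $p\ge2$, and construct one coupling that is nearly optimal for all these $p$. Finally, we show that a constant loss is unavoidable for portfolios with boundedly many strikes, and that no constant works in dimension two.

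## 1. Introduction

Call prices at two maturities determine the laws $\alpha$ and $\beta$ of the underlying at those dates [6]. Robust pricing then optimizes over the set $\mathcal M(\alpha,\beta)$ of laws of pairs $(X,Y)$ with $X\sim\alpha$, $Y\sim\beta$ and $\mathbb E[Y|X]=X$; see [4]. By Strassen's theorem [15], this set is nonempty exactly when $\alpha\le_{cx}\beta$ in convex order. On the line this requires one inequality per strike. With the potential $U_\mu(k):=\int|x-k|\,\mu(dx)$,

$$
\mathcal M(\alpha,\beta)\neq\emptyset\iff U_\alpha(k)\le U_\beta(k),\quad\forall\,k\in\mathbb R .
$$

Finitely many quotes can be checked by similarly simple conditions [9].

Bayraktar, Zhang and Zhou [3] added a volatility bound to this problem, in the spirit of [1]. In one period, their constraint is $Y\in I_X$, where $I_x=[x-a(x),x+a(x)]$ and $a\ge0$ is bounded and continuous. By [3, Theorem 2.1 and Example 2.1], a martingale coupling with this property exists if and only if

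$$
\alpha(f^\Gamma)\le\beta(f),\qquad f^\Gamma(x):=\inf\{\nu(f):\ \nu\text{ is a law on }I_x\text{ with mean }x\},\tag{1.1}
$$

for every continuous $f$ of linear growth. The map $f\mapsto f^\Gamma$ is nonlinear, and the reduction to single strikes is lost. Recently, Bayraktar and Zhang [2] found the feasibility threshold and optimal couplings for a one-sided bound between two particular uniform laws. We know of no explicit criterion for general marginals.

A related line of work estimates

$$
M_p(\alpha,\beta):=\inf_{\pi\in\mathcal M(\alpha,\beta)}\|Y-X\|_{L^p(\pi)},\qquad 1\le p\le\infty .
$$

Here $M_\infty$ is the least constant bound on the increment that is compatible with the marginals. Jourdain and Margheriti [11, 12] proved $M_1\le2W_1$ and $M_p^p\le C_pW_p\,s_p^{p-1}$, where $W_p$ is the Wasserstein distance and $s_p=\min_c\|Y-c\|_{L^p}$. For $p>2$ this estimate cannot be reversed, and it degenerates as $p\to\infty$. Jourdain and Shao [13] studied whether the Hobson–Neuberger coupling attains $M_p$ for all $p>2$, and found both sufficient conditions and counterexamples.

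Our question is what (1.1) implies when it is tested only on the functions $\pm|\cdot-k|$. Equivalently, suppose that $\beta$ lies in convex order between $\alpha$ and a law that can be reached from $\alpha$ by a small martingale step. Can $\beta$ itself be reached by a small step?

First, we show that it can, and we find the exact cost. A constant bound must be multiplied by $3$; see Theorem 2.1, Corollary 2.1 and Example 2.3. The theorem also covers bounds on returns and state-dependent intervals, including all the one-dimensional constraints of [3, Example 2.1]. Only first moments are required of the marginals.

Next, we obtain a formula for $M_p$, $2<p<\infty$, that is correct up to a universal factor. One explicit coupling attains every $M_p$, $2\le p\le\infty$, within the factor $3\sqrt2$; see Theorem 3.1 and Corollary 3.1.

Finally, we examine the limits of such criteria. For every $n$, testing (1.1) on all functions with at most $n$ concave kinks still loses a factor of at least $5/3$ (Proposition 4.1). In the plane, convex and concave test functions give no bound at all (Proposition 4.2).

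Section 2 treats interval constraints, Section 3 treats moments, and Section 4 contains the two obstructions. An approximation argument is given in the appendix.

## 2. Result with interval constraints

All laws are assumed to have a finite first moment. For $\pi\in\mathcal M(\alpha,\beta)$, we write $\pi_x$ for the law of $Y$ given $X=x$. The *chord* of a function over $[u,v]$ is the affine function that agrees with it at $u$ and $v$.

We use the following standard facts about potentials (see [5, 8]). If $\mu$ has mean $\bar x$, then $U_\mu$ is convex and $1$-Lipschitz, $U_\mu''=2\mu$, and $U_\mu(k)-|k-\bar x|$ is nonnegative and vanishes at $\pm\infty$. Every convex function with these asymptotics is the potential of a law with mean $\bar x$. If $U_{\mu_n}\to U_\mu$ pointwise, then $\mu_n\to\mu$ weakly.

Let $\mathbb X$ be $\mathbb R$ or $(0,\infty)$. Let $l,r:\mathbb X\to\mathbb X$ be continuous with $l(x)\le x\le r(x)$, and put $I_x:=[l(x),r(x)]$. We assume that $\{x:I_x\cap K\ne\emptyset\}$ is compact for every compact $K\subset\mathbb X$. On $\mathbb R$ this holds whenever $r-l$ is bounded. The *star* of a compact interval or point $K$ is

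$$
\operatorname{St}(K):=\bigcup\{I_x:\ I_x\cap K\neq\emptyset\}.
$$

It is a compact interval containing $K$. We write $\operatorname{St}^2(K):=\operatorname{St}(\operatorname{St}(K))$.

Let $B_x$ be the law on $\{l(x),r(x)\}$ with mean $x$, and let $\alpha B:=\int B_x\,\alpha(dx)$. Note that

$$
U_{B_x}(k)=|x-k|\quad\text{for }x\notin W_k:=\{x:\ l(x)<k<r(x)\}.\tag{2.1}
$$

Since $W_k$ is relatively compact, $\alpha B$ has a finite first moment. For $f=|\cdot-k|$ we have $f^\Gamma=f$, and for $f=-|\cdot-k|$ we have $f^\Gamma(x)=-U_{B_x}(k)$. On these test functions, (1.1) therefore reads

$$
U_\alpha\le U_\beta\le U_{\alpha B}.\tag{2.2}
$$

Our main theorem shows that (2.2) is sufficient once the intervals are enlarged.

**Theorem 2.1.** *Let $\alpha,\beta$ be laws on $\mathbb X$.*

*(i) If some $\pi\in\mathcal M(\alpha,\beta)$ satisfies $Y\in I_X$ a.s., then (2.2) holds.*

*(ii) If (2.2) holds, then some $\pi\in\mathcal M(\alpha,\beta)$ satisfies $Y\in\operatorname{St}^2(I_X)$ a.s.*

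*(iii) Suppose that $I_x=[x-a,x+b]$ on $\mathbb R$ with $a,b>0$, or that $I_x=[\theta_-x,\theta_+x]$ on $(0,\infty)$ with $0<\theta_-<1<\theta_+$. If (2.2) holds, then some $\pi\in\mathcal M(\alpha,\beta)$ satisfies $Y\in\operatorname{St}(I_X)$ a.s.*

The proof is given in Section 2.3. It begins with the following reduction, which is proved in the appendix.

**Proposition 2.1.** *It suffices to prove (ii) and (iii) for finitely supported $\alpha$ and $\beta$.*

For $t\ge0$, let $\rho_t:=\frac12(\delta_{-t}+\delta_t)$. Then

$$
U_{\alpha*\rho_t}(k)=\tfrac12\big(U_\alpha(k-t)+U_\alpha(k+t)\big)=\int\max\{t,|x-k|\}\,\alpha(dx).\tag{2.3}
$$

This is convex, nondecreasing and unbounded in $t$. Hence, for $\alpha\le_{cx}\beta$, we may define

$$
\sigma(k):=\min\{t\ge0:\ U_\beta(k)\le U_{\alpha*\rho_t}(k)\}.\tag{2.4}
$$

**Corollary 2.1.** *For all laws $\alpha\le_{cx}\beta$ on $\mathbb R$,*

$$
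\sup_k\sigma(k)\le M_\infty(\alpha,\beta)\le3\sup_k\sigma(k),
$$

*and both constants are optimal.*

*Proof.* For $I_x=[x-a,x+a]$ we have $\alpha B=\alpha*\rho_a$ and $\operatorname{St}(I_x)=[x-3a,x+3a]$. Condition (2.2) says that $\sup\sigma\le a$, so the inequalities follow from (i) and (iii). The first is an equality for $\alpha=\delta_0$, $\beta=\rho_1$. For the second, see Example 2.3. ∎

**Remark 2.1 (Financial interpretation).** Let $C_0$ and $C_1$ be the call prices at the two maturities. For a constant bound $a$, condition (2.2) is

$$
0\le C_1(k)-C_0(k)\le\tfrac12\big(C_0(k-a)-2C_0(k)+C_0(k+a)\big),\quad\forall\,k.
$$

Thus each calendar spread costs at most half of the corresponding butterfly. This is a finite-difference form of an upper bound on Dupire's local volatility [10], and $\sigma(k)$ is a one-period local volatility. If the condition fails at some strike, a trader who knows that the price moves by at most $a$ has an arbitrage. If it holds at every strike, there is a calibrated model in which the price moves by at most $3a$.

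**Remark 2.2 (Several marginals).** If each consecutive pair among $\alpha_0,\dots,\alpha_N$ satisfies (2.2), the couplings from Theorem 2.1 can be concatenated. This gives a Markov martingale with all these marginals that obeys the enlarged constraint at each step.

### 2.1. Examples of volatility bounds

**Example 2.1 (Asymmetric bounds and price limits).** The two conclusions of (iii) are

$$
-(2a+b)\le Y-X\le a+2b\qquad\text{and}\qquad\frac{\theta_-^2}{\theta_+}\le\frac YX\le\frac{\theta_+^2}{\theta_-}.
$$

In particular, a symmetric bound on the log-return is multiplied by $3$.

**Example 2.2 (State-dependent bounds).** Let $I_x=[x-a(x),x+a(x)]$, where $a\geq 0$ is bounded and $\lambda$-Lipschitz with $\lambda<1$. If $I_x$ meets $I_z$, then $a(z)\le a(x)+\lambda(a(x)+a(z))$. Thus $a(z)\le\kappa a(x)$ with $\kappa:=(1+\lambda)/(1-\lambda)$. By (ii), condition (2.2) yields a martingale coupling with

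$$
|Y-X|\le(1+2\kappa+2\kappa^2)\,a(X).
$$

### 2.2. Examples showing sharpness

**Example 2.3 (The constant $3$).** For $0<s<1$, let

$$
\alpha=\rho_s,\qquad\beta=\tfrac12\delta_0+\tfrac12\rho_{1+s}.
$$

Since $\alpha*\rho_1=\frac12\rho_{1-s}+\frac12\rho_{1+s}$, we have $\beta\le_{cx}\alpha*\rho_1$. Also,

$$
U_\beta(k)\ge\max\{\tfrac{1+s}2,|k|\}\ge U_\alpha(k).
$$

Hence $\alpha\le_{cx}\beta$ and $\sup\sigma\le1$.

A martingale coupling with $|Y-X|<1+2s$ a.s. would satisfy $XY\ge0$, and therefore $\mathbb E|Y|=\mathbb E|X|$. This is impossible, because $\mathbb E|Y|=(1+s)/2>s$. So $M_\infty(\alpha,\beta)\ge1+2s$, which tends to $3$ as $s\uparrow1$.

**Example 2.4 (The second star is needed in (ii)).** Let $I_x=[x-a(x),x+a(x)]$ with

$$
a(x)=\min\{\tfrac32,\ 6(|x|-\tfrac34)_+\}.
$$

Let $\alpha$ be uniform on $\{-1,-\frac34,1\}$, and let $\beta$ be the law on $\{-1,1\}$ with the same mean. Then $0\le U_\beta-U_\alpha\le\frac13\mathbf 1_{[-1,1]}$. For $|k|\le1$,

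$$
U_{\alpha B}(k)-U_\alpha(k)=\tfrac13(\tfrac32-|k+1|)_++\tfrac13(\tfrac32-|k-1|)_+\ge\tfrac13 .
$$

Thus (2.2) holds. Every martingale coupling sends mass from $-\frac34$ to $1$. However, $I_{-3/4}=\{-\frac34\}$ meets $I_x$ only if $x\le-\frac34$, and then $r(x)\le\frac12$. So $1\notin\operatorname{St}(I_{-3/4})$.

### 2.3. Proof of Theorem 2.1

The idea is simplest for a constant bound $a$. If jumps longer than $3a$ are unavoidable, a dual optimizer lies strictly above its chord on some long interval. We show that such an interval splits into two intervals of the same kind, so its length can be brought into $(2a,4a]$. Every point within $a$ of the midpoint can then reach both endpoints, and must therefore jump out of the interval. This makes the call struck at the midpoint too expensive.

**Lemma 2.1.** *Let $\alpha\le_{cx}\beta$ have finite supports $S$ and $T$. For $x\in S$, let $J_x$ be an interval containing $x$. Suppose that no element of $\mathcal M(\alpha,\beta)$ satisfies $Y\in J_X$ a.s. Then there are $\pi\in\mathcal M(\alpha,\beta)$, $x_0\in S$, and a finite family $\mathcal G$ of nondegenerate compact subintervals of $\operatorname{conv}(\operatorname{supp}\pi_{x_0})$ such that:*

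*(a) some member of $\mathcal G$ contains $x_0$ and is not contained in $J_{x_0}$;*

*(b) if $[u,v]\in\mathcal G$ and $T\cap(u,v)\ne\emptyset$, then $[u,m],[m,v]\in\mathcal G$ for some $m\in(u,v)$;*

*(c) if $[u,v]\in\mathcal G$, $x\in S$ and $[u,v]\subset J_x$, then $\pi_x((u,v))=0$.*

*Proof.* Let $\pi$ minimize the probability of $\{Y\notin J_X\}$ over $\mathcal M(\alpha,\beta)$. This is a feasible finite linear program. By duality and complementary slackness, there are $f:T\to\mathbb R$ and affine functions $\varphi_x$, $x\in S$, such that

$$
\varphi_x(y)\le f(y)+\mathbf 1_{\{y\notin J_x\}}\ \text{ on }S\times T,\quad\text{with equality if }\pi_x(\{y\})>0.\tag{2.5}
$$

The minimum is positive, so there are $x_0\in S$ and $y_0\in\operatorname{supp}\pi_{x_0}\setminus J_{x_0}$.

Let $\mathcal G$ consist of the intervals $[u,v]\subset\operatorname{conv}(\operatorname{supp}\pi_{x_0})$, with $u<v$ in $T$, such that $f$ is strictly above its chord over $[u,v]$ at every point of $T\cap(u,v)$. Subtracting one affine function from $f$ and from all the $\varphi_x$ changes neither (2.5) nor $\mathcal G$.

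(a) By symmetry, assume $y_0>x_0$. Then $\pi_{x_0}$ also charges some $y_1<x_0$. Normalize so that $\varphi_{x_0}=0$. By (2.5),

$$
f(y_0)=-1,\qquad f(y_1)\le0,\qquad f\ge0\ \text{ on }T\cap J_{x_0}.
$$

Let $\hat f$ be the convex envelope of the restriction of $f$ to $T\cap[y_1,y_0]$. Then $\hat f<0$ on $(y_1,y_0]$. The set $\{\hat f=f\}$ contains $y_1$ and $y_0$, so it has consecutive points $u<x_0\le v$. We have $[u,v]\in\mathcal G$. Moreover $f(v)=\hat f(v)<0$, so $v\notin J_{x_0}$.

(b) Normalize so that $f(u)=f(v)=0$. Let $m$ minimize $f$ over $T\cap(u,v)$, so that $f(m)>0$. The chord of $f$ over $[u,m]$ is strictly less than $f(m)$ on $(u,m)$, while $f\ge f(m)$ on $T\cap(u,m)$. Hence $[u,m]\in\mathcal G$. The same argument applies to $[m,v]$.

(c) By (2.5), $\varphi_x\le f$ at $u$ and $v$. Therefore $\varphi_x<f$ on $T\cap(u,v)$, and equality in (2.5) cannot hold there. ∎

*Proof of Theorem 2.1.* If $\pi_x$ is carried by $I_x$, then

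$$
|x-k|\le U_{\pi_x}(k)\le U_{B_x}(k).
$$

The first inequality is Jensen's, and the second holds because $|\cdot-k|$ lies below its chord on $I_x$. Integrating against $\alpha$ gives (i).

For (ii) and (iii), Proposition 2.1 lets us assume finite supports. Put $J_x=\operatorname{St}^2(I_x)$ in case (ii) and $J_x=\operatorname{St}(I_x)$ in case (iii). Suppose the conclusion fails, and take $\pi,x_0,\mathcal G$ from Lemma 2.1.

We will find $[u,v]\in\mathcal G$ and $k\in(u,v)$ such that, with $h$ the chord of $|\cdot-k|$ over $[u,v]$,

$$
U_{B_x}(k)<h(x)\quad\text{for all }x\in W_k,\tag{2.6}
$$

$$
\pi_x((u,v))=0\quad\text{for all }x\in S\cap W_k.\tag{2.7}
$$

These two properties lead to a contradiction. Indeed, $|\cdot-k|\ge h$ outside $(u,v)$, so for $x\in S\cap W_k$,

$$
U_{\pi_x}(k)\ge h(x)>U_{B_x}(k).
$$

For $x\in S\setminus W_k$, (2.1) gives $U_{\pi_x}(k)\ge|x-k|=U_{B_x}(k)$. This inequality is strict if $x=x_0$, since $\pi_{x_0}$ charges both sides of $k$. Integrating, we obtain $U_\beta(k)>U_{\alpha B}(k)$, contrary to (2.2).

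In checking (2.6), we will use that $|\cdot-k|<h$ on $(u,v)$.

*Case (ii).* The statements

$$
y\in\operatorname{St}^2(z),\qquad z\in\operatorname{St}^2(y),\qquad\operatorname{St}(y)\cap\operatorname{St}(z)\ne\emptyset
$$

are equivalent. Each says that there are two intersecting intervals of the family $(I_x)$, one containing $y$ and the other containing $z$.

Call $[u,v]$ *long* if $\operatorname{St}(u)\cap\operatorname{St}(v)=\emptyset$. The interval in Lemma 2.1(a) is long. Otherwise it would be covered by two intersecting members of the family. One of them would contain $x_0$, and both would lie in $\operatorname{St}^2(I_{x_0})$.

Choose a long $[u,v]\in\mathcal G$ that is minimal under inclusion. Set

$$
u':=\max\operatorname{St}(u),\qquad v':=\min\operatorname{St}(v),
$$

so that $u\le u'<v'\le v$. Let $k\in[u',v']\cap(u,v)$ and $x\in W_k$. Since $r(x)>u'$ and $l(x)<v'$, the interval $I_x$ contains neither $u$ nor $v$. It contains $k$, so $I_x\subset(u,v)$. Thus (2.6) holds for every such $k$.

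If $T\cap(u,v)=\emptyset$, then (2.7) is automatic. Otherwise take $m$ from Lemma 2.1(b). By minimality, neither $[u,m]$ nor $[m,v]$ is long, so $m\in\operatorname{St}^2(u)\cap\operatorname{St}^2(v)$. Let $k$ be the point of $[u',v']$ closest to $m$. Then

$$
u<\min\{m,v'\}\le k\le\max\{m,u'\}<v .
$$

As stars are intervals, $k\in\operatorname{St}^2(u)\cap\operatorname{St}^2(v)$. Hence $[u,v]\subset\operatorname{St}^2(k)\subset J_x$ for $x\in W_k$, and Lemma 2.1(c) gives (2.7).

*Case (iii).* In the multiplicative case, lengths and translations below refer to the coordinate $\log x$, with $a=-\log\theta_-$ and $b=\log\theta_+$. The word "affine" and the function $|\cdot-k|$ still refer to the original coordinate. With $L:=a+b$, we have in both cases

$$
W_k=(k-b,k+a),\qquad\operatorname{St}(k)=[k-L,k+L].
$$

Since $J_{x_0}\supset\operatorname{St}(x_0)$, the interval in Lemma 2.1(a) has length greater than $L$. Choose $[u,v]\in\mathcal G$ minimal under inclusion among those of length greater than $L$.

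Let $k\in(u+b,v-a)$, so that $\overline{W_k}\subset(u,v)$. The weights of $B_x$ do not depend on $x$, and $l,r$ are affine. Therefore $x\mapsto U_{B_x}(k)$ is affine on $\overline{W_k}$. At the two endpoints of $W_k$ it equals $|x-k|<h(x)$. This proves (2.6) for every such $k$.

Again (2.7) is automatic if $T\cap(u,v)=\emptyset$. Otherwise Lemma 2.1(b) and minimality give $v-u\le2L$. The intervals $(u+b,v-a)$ and $[v-L,u+L]$ are then both nonempty. They intersect, because $u+b<u+L$ and $v-L<v-a$. For $k$ in their intersection and $x\in W_k$,

$$
[u,v]\subset\operatorname{St}(k)\subset J_x .
$$

Lemma 2.1(c) gives (2.7), and the proof is complete. ∎

## 3. Result for the moments of the increment

Let $\alpha\le_{cx}\beta$ be laws on $\mathbb R$, and put $D:=U_\beta-U_\alpha$. We measure the failure of (2.2) at the constant bound $t$ by the area

$$
V(t):=\int_{\mathbb R}\big(U_\beta(k)-U_{\alpha*\rho_t}(k)\big)_+\,dk\in[0,\infty],\qquad t\ge0.
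$$

This area controls the tails of the increment at all scales simultaneously.

**Theorem 3.1.** *There is $\pi^*\in\mathcal M(\alpha,\beta)$ such that, for every $\pi\in\mathcal M(\alpha,\beta)$ and every $t\ge0$,*

$$
\tfrac12\,\mathbb E^{\pi^*}\big[(|Y-X|-4t)_+^2\big]\le V(t)\le\mathbb E^\pi\big[(|Y-X|^2-t^2)_+\big].\tag{3.1}
$$

The coupling $\pi^*$ is built from the tangent-line balayage of Chacon and Walsh [8], applied on the irreducible components of [5]. We use a single chain of tangent chords, placed end to end.

*Proof.* For a law $\nu$ with mean $x$, put $g_\nu(k):=U_\nu(k)-|x-k|$. This equals $2\int(y-k)_+\,\nu(dy)$ for $k\ge x$, and $2\int(k-y)_+\,\nu(dy)$ for $k\le x$. So $g_\nu$ is nonnegative, nondecreasing to the left of $x$, and nonincreasing to the right of $x$. By Fubini's theorem,

$$
\int(|y-x|-s)_+^2\,\nu(dy)=\int_{\{|k-x|>s\}}g_\nu(k)\,dk,\qquad s\ge0.\tag{3.2}
$$

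In this proof, an integral whose lower limit exceeds its upper limit is zero.

*Step 1: the second inequality.* Let $\nu$ have mean $0$, and consider the function

$$
k\mapsto\big(U_\nu(k)-\max\{t,|k|\}\big)_+ .
$$

By (3.2), its integral over $\{|k|>t\}$ is $\int(|y|-t)_+^2\,\nu(dy)$. On $[-t,t]$ it is convex, so its integral there is at most

$$
t\big(g_\nu(-t)+g_\nu(t)\big)=2t\int(|y|-t)_+\,\nu(dy).
$$

The two bounds add up to $\int(y^2-t^2)_+\,\nu(dy)$. Apply this to the centered laws $\pi_x$ and integrate against $\alpha$. By (2.3) and convexity of the positive part, we get the second inequality in (3.1).

*Step 2: construction of $\pi^*$.* Let $(c_-,c_+)$ be a component of the open set $\{D>0\}$, and choose $u_0$ in it. As long as $u_j<c_+$, define

$$
u_{j+1}:=\sup\{v\in(u_j,c_+):\ \text{the chord of }U_\alpha\text{ over }[u_j,v]\text{ is}\le U_\beta\text{ on }[u_j,v]\}.
$$

We have $u_{j+1}>u_j$ because $D(u_j)>0$. Define $u_{-1},u_{-2},\dots$ symmetrically. Do this in every component, and call the open intervals between consecutive points *cells*.

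On a bounded cell $(u,v)$, the chord of $U_\alpha$ is at most $U_\beta$ and meets it at some point $z\in[u,v]$. If one endpoint of the cell is $c_-$ or $c_+$, we take that endpoint as $z$. Otherwise $z$ exists by maximality, since a chord lying strictly below $U_\beta$ on $[u,v]$ could be extended. The points $u_j$ cannot accumulate inside $(c_-,c_+)$, since these contact points would force $D$ to vanish at the limit. Hence the cells cover $\{D>0\}$ up to a countable set.

Suppose $(u,\infty)$ is a cell, and let $\bar x$ be the common mean of $\alpha$ and $\beta$. The slopes of the chords over $[u,v]$ tend to $1$ as $v\to\infty$. So $U_\alpha(u)+k-u\le U_\beta(k)$ for all $k>u$. Letting $k\to\infty$ gives $U_\alpha(u)\le u-\bar x$, that is, $\alpha((u,\infty))=0$. For this cell we put $z=+\infty$. Cells $(-\infty,v)$ are treated symmetrically.

If $x$ lies in a bounded cell, let $K_x$ be the law on its endpoints with mean $x$. Otherwise let $K_x=\delta_x$. Put $\mu:=\int K_x\,\alpha(dx)$. Then $\mu$ charges no cell, so $U_\mu$ is affine on each cell. Outside the bounded cells, $U_\mu=U_\alpha$. It follows that $U_\alpha\le U_\mu\le U_\beta$.

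Let $K'$ be the kernel of any element of $\mathcal M(\mu,\beta)$. Let $(X,Z,Y)$ be the Markov chain with initial law $\alpha$ and transitions $K$ and $K'$. We define $\pi^*$ as the law of $(X,Y)$. Write

$$
G:=U_\mu-U_\alpha=\int g_{K_x}\,\alpha(dx),\qquad H:=U_\beta-U_\mu=\int g_{K'_x}\,\mu(dx).
$$

*Step 3: the move from $X$ to $Z$.* Let $x$ lie in a bounded cell $(u,v)$, and put $g=g_{K_x}$. This function vanishes outside $(u,v)$. By its monotonicity to the right of $x$,

$$
\int_{x+2t}^vg(k)\,dk=\int_{x+t}^{v-t}g(k+t)\,dk\le\int_{x+t}^{v-t}\frac{g(k-t)+g(k+t)}2\,dk.
$$

Likewise, $\int_u^{x-2t}g$ is at most the integral of the last integrand over $(u+t,x-t)$. Add the two bounds, use (3.2), and integrate against $\alpha$. This gives

$$
\mathbb E\big[(|Z-X|-2t)_+^2\big]\le\sum_{\text{cells }(u,v)}\int_{u+t}^{v-t}\frac{G(k-t)+G(k+t)}2\,dk.\tag{3.3}
$$

*Step 4: the move from $Z$ to $Y$.* Fix a cell $(u,v)$ with contact point $z$. On this cell, $H$ is convex and nonnegative. It vanishes at $z$, in the limiting sense if $z$ is infinite. So $H$ is nonincreasing on $(u,z)$ and nondecreasing on $(z,v)$.

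Let $k\in(u,z)$. By our choice of contact points, $u$ is then interior to its component. So there is a neighbouring cell $(u',u)$, with contact point $z'$. We claim that only $x=u$ contributes to $H(k)=\int g_{K'_x}(k)\,\mu(dx)$.

- For $x\ge v$, we have $g_{K'_x}(k)\le g_{K'_x}(z)$, and the latter has integral $H(z)=0$.
- For $x\le u'$, we have $g_{K'_x}(k)\le g_{K'_x}(z')$, and the latter has integral $H(z')=0$.
- The measure $\mu$ does not charge $(u',u)\cup(u,v)$.

The first case is empty if $v=\infty$, and the second is empty if $u'=-\infty$. This proves the claim. In the same way, only $x=v$ contributes when $k\in(z,v)$.

Since $H=0$ a.e. outside the cells, (3.2) and the monotonicity of $H$ give

$$
\begin{aligned}
\mathbb E\big[(|Y-Z|-2t)_+^2\big]
&=\sum_{\text{cells}}\Big(\int_{u+2t}^zH+\int_z^{v-2t}H\Big)\\
&\le\sum_{\text{cells}}\Big(\int_{u+t}^{z-t}H+\int_{z+t}^{v-t}H\Big)
\le\sum_{\text{cells}}\int_{u+t}^{v-t}H .
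\end{aligned}\tag{3.4}
$$

*Step 5: conclusion.* The potential $U_\mu$ is affine on each cell $(u,v)$. By (2.3), for $u+t<k<v-t$,

$$
H(k)+\frac{G(k-t)+G(k+t)}2=U_\beta(k)-U_{\alpha*\rho_t}(k).
$$

Therefore the right sides of (3.3) and (3.4) add up to at most $V(t)$. The first inequality in (3.1) now follows from

$$
(|Y-X|-4t)_+^2\le2(|Z-X|-2t)_+^2+2(|Y-Z|-2t)_+^2 .
$$

∎

Taking $s=0$ in (3.2) gives the familiar identity $M_2^2=\int D(k)\,dk$. The next result connects it to Corollary 2.1.

**Corollary 3.1.** *Let $\sigma$ be given by (2.4).*

*(i) For $2<p<\infty$,*

$$
\frac12\int D(k)\,\sigma(k)^{p-2}\,dk\le M_p(\alpha,\beta)^p\le5^p\int D(k)\,\sigma(k)^{p-2}\,dk .
$$

*(ii) Let $\alpha'\le_{cx}\alpha$ and $\beta\le_{cx}\beta'$. For every $\pi\in\mathcal M(\alpha',\beta')$ and every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*

$$
\mathbb E^{\pi^*}\big[\Phi(|Y-X|^2/18)\big]\le\mathbb E^\pi\big[\Phi(|Y-X|^2)\big].
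$$

*In particular, for all $p\in[2,\infty]$,*

$$
M_p(\alpha,\beta)\le\|Y-X\|_{L^p(\pi^*)}\le3\sqrt2\,M_p(\alpha',\beta').
$$

*Proof.* (i) If $D(k)=0$, then $k$ contributes nothing to $V$. Let $D(k)>0$. The function $t\mapsto U_\beta(k)-U_{\alpha*\rho_t}(k)$ is concave and nonincreasing. It equals $D(k)$ at $0$ and vanishes at $\sigma(k)>0$. Its positive part therefore lies between $D(k)(1-t/\sigma(k))_+$ and $D(k)\mathbf 1_{\{t<\sigma(k)\}}$. With $Q:=\int D\sigma^{p-2}\,dk$, we obtain

$$
\frac{Q}{(p-1)(p-2)}\le\int_0^\infty t^{p-3}V(t)\,dt\le\frac Q{p-2}.
$$

For $w\ge0$,

$$
\int_0^\infty t^{p-3}(w^2-t^2)_+\,dt=\frac{2w^p}{p(p-2)},\qquad
\int_0^\infty t^{p-3}(w-4t)_+^2\,dt=\frac{2\cdot4^{2-p}\,w^p}{p(p-1)(p-2)}.
$$

Integrating (3.1) against $t^{p-3}\,dt$ now gives

$$
\frac p{2(p-1)}\,Q\le M_p^p\le p(p-1)4^{p-2}\,Q .
$$

Finally, $p(p-1)4^{p-2}\le5^p$, because $\sup_{p>0}p^2(4/5)^p=4/(e\log\frac54)^2<16$.

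(ii) The identity $9(w-4t)^2-(w^2-18t^2)=2(2w-9t)^2$ shows that

$$
(w^2/18-t^2)_+\le\tfrac12(w-4t)_+^2,\qquad w,t\ge0 .
$$

Replacing $(\alpha,\beta)$ by $(\alpha',\beta')$ can only increase $V$. So (3.1), applied to both pairs, proves the claim for $\Phi(s)=(s-t^2)_+$. Every admissible $\Phi$ is a constant plus an integral of such functions against a positive measure. For the last assertion take $\Phi(s)=s^{p/2}$, and let $p\to\infty$ to include $p=\infty$. ∎

**Remark 3.1.** Rost [14] proved that Root's embedding minimizes the quadratic variation in convex order among continuous martingales with given initial and terminal laws. With $(\alpha',\beta')=(\alpha,\beta)$, part (ii) is a one-period counterpart, up to a constant. We do not claim that the constants in this section are optimal.

**Remark 3.2.** Take centered Gaussian laws with variances $1$ and $1+\varepsilon$, and let $p>2$. As $\varepsilon\to0$, the bound of [12] on $M_p^p$ has order $\varepsilon$. The true order, and hence that of the integral in (i), is $\varepsilon^{p/2}$.

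## 4. Limits of the criterion

### 4.1. Portfolios with boundedly many strikes

One might hope to bring the constant $3$ close to $1$ by testing (1.1) on portfolios with a large but fixed number of strikes. This is impossible, even if only the number of short positions is limited.

Let $\mathcal F_n$ be the set of continuous functions on $\mathbb R$ that are convex on each component of the complement of some set of at most $n$ points.

**Proposition 4.1.** *Let $I_x=[x-\frac32,x+\frac32]$. For every $n\ge1$, there are finitely supported laws $\alpha\le_{cx}\beta$ that satisfy (1.1) for all $f\in\mathcal F_n$, although $M_\infty(\alpha,\beta)\ge\frac52$.*

*Proof.* Let $\alpha$ be uniform on the $2n$ points $x_j^\pm:=2j\pm\frac12$, $1\le j\le n$. Define

$$
\nu_j^\pm:=\tfrac16\delta_{2j\mp1}+\tfrac12\delta_{2j}+\tfrac13\delta_{2j\pm2},\qquad
\eta_j^\pm:=2\delta_{2j\mp1}-3\delta_{2j}+\delta_{2j\pm2}.
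$$

Both $\nu_j^\pm$ and $\nu_j^\pm\mp\frac1{12}\eta_j^\pm$ are laws on $I_{x_j^\pm}$ with mean $x_j^\pm$. For $0\le i\le n$, put $\chi_i:=\delta_{2i}-2\delta_{2i+1}+\delta_{2i+2}$. Then

$$
\eta_j^+-\eta_j^-=\chi_j-\chi_{j-1}.\tag{4.1}
$$

Define the probability measures

$$
\beta_0:=\frac1{2n}\sum_{j=1}^n(\nu_j^++\nu_j^-),\qquad\beta:=\beta_0+\frac{\chi_0}{24n}.
$$

Fix $i\in\{0,\dots,n\}$. From $x_j^\pm$, use the transition law $\nu_j^\pm\mp\frac1{12}\eta_j^\pm$ if $j\le i$, and $\nu_j^\pm$ if $j>i$. By (4.1), the resulting terminal law is $\beta-\chi_i/(24n)$. Hence, for every continuous $f$,

$$
\alpha(f^\Gamma)\le\beta(f)-\frac{\chi_i(f)}{24n},\qquad i=0,\dots,n.
$$

A function $f\in\mathcal F_n$ is convex on at least one of the $n+1$ intervals $[2i,2i+2]$, and for that $i$ we have $\chi_i(f)\ge0$. This proves (1.1) on $\mathcal F_n$. Taking $f$ convex shows that $\alpha\le_{cx}\beta$.

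Now define

$$
F(y):=3\cdot\mathbf 1_{\{y\text{ odd}\}}-y^2\quad(y\in\mathbb Z),\qquad\varphi_j^\pm(y):=(y-2j)(y-2j\mp2)-y^2 .
$$

Each $\varphi_j^\pm$ is affine. It equals $F$ on the support of $\nu_j^\pm$ and is smaller than $F$ at $2j\pm1$. These four points are all the integers at distance less than $\frac52$ from $x_j^\pm$. A martingale coupling with $|Y-X|<\frac52$ a.s. would therefore give

$$
\beta(F)\ge\frac1{2n}\sum_{j,\pm}\varphi_j^\pm(x_j^\pm)=\beta_0(F).
$$

This contradicts $\chi_0(F)=-8$. ∎

Since $\pm|\cdot-k|\in\mathcal F_1$, the best factor obtainable from $\mathcal F_n$ lies in $[\frac53,3]$ for every $n\ge1$. We do not know its limit as $n\to\infty$.

### 4.2. Failure in dimension two

On $\mathbb R^2$, let $I_x$ in (1.1) be the closed ball of radius $a$ around $x$. Suppose that $\alpha\le_{cx}\beta\le_{cx}\gamma$, and that some martingale coupling of $\alpha$ and $\gamma$ has increments at most $a$. Then (1.1) holds for all convex $f$. It also holds for all concave $f$, since $\alpha(f^\Gamma)\le\gamma(f)\le\beta(f)$. Nevertheless, $M_\infty(\alpha,\beta)$ can be arbitrarily large. The reason is that martingale couplings in the plane can be confined to lines, a rigidity that also underlies the instability examples of Brückerhoff and Juillet [7].

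**Proposition 4.2.** *For every integer $R\ge1$, there are finitely supported laws $\alpha\le_{cx}\beta\le_{cx}\gamma$ on $\mathbb R^2$ such that*

$$
M_\infty(\alpha,\gamma)\le\sqrt2,\qquad M_\infty(\alpha,\beta)\ge R,\qquad M_p(\alpha,\beta)^p\ge\frac{R^p}{2R^2+1}\quad(1\le p<\infty).
$$

*Hence no inequality $M_p(\alpha,\beta)\le C_pM_p(\alpha,\gamma)$ holds for all such triples when $p\in(2,\infty]$.*

*Proof.* The measure $\zeta:=\sum_{|j|<R}(R-|j|)\delta_j$ on $\mathbb Z$ has mass $R^2$ and satisfies

$$
\zeta+\rho_R=\delta_0+\zeta*\rho_1 .\tag{4.2}
$$

With $c:=1/(2R^2+1)$, put

$$
\begin{aligned}
\alpha&:=c\,(\delta_0\otimes\delta_0+2\zeta\otimes\delta_1),\\
\beta&:=c\,(\rho_R\otimes\delta_0+2\zeta\otimes\delta_1),\\
\gamma&:=c\,\big((\rho_R+\zeta)\otimes\delta_0+\zeta\otimes\delta_2\big).
\end{aligned}
$$

Splitting the atom at the origin horizontally turns $\alpha$ into $\beta$. Splitting the atoms at height $1$ vertically turns $\beta$ into $\gamma$. So $\alpha\le_{cx}\beta\le_{cx}\gamma$.

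Starting from $\alpha$, leave the origin fixed. Send $(j,1)$ to $(j,2)$ with probability $\frac12$, and to each of $(j\pm1,0)$ with probability $\frac14$. This is a martingale step of size at most $\sqrt2$, and by (4.2) its terminal law is $\gamma$.

Under any element of $\mathcal M(\alpha,\beta)$, the second coordinates form a bounded martingale with equal initial and terminal laws. They are therefore equal a.s. So the mass $c$ at the origin must move to $(\pm R,0)$, which gives both lower bounds. ∎

## Appendix A. Proof of Proposition 2.1

*Proof.* Let $\alpha,\beta$ satisfy (2.2), and let $\bar x$ be their common mean. We first approximate them by finitely supported laws that still satisfy (2.2).

Take increasing finite $\sigma$-fields that generate the Borel sets of $\mathbb X$. Let $\alpha_n$ and $\tilde\beta_n$ be the laws of the corresponding conditional expectations of the identity under $\alpha$ and $\beta$. They are finitely supported in $\mathbb X$ and have mean $\bar x$. By martingale convergence and Jensen's inequality,

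$$
U_{\alpha_n}\to U_\alpha,\qquad U_{\tilde\beta_n}\to U_\beta,\qquad U_{\tilde\beta_n}\le U_\beta .
$$

For fixed $k$, the function $x\mapsto U_{B_x}(k)-|x-k|$ is continuous, and by (2.1) it has compact support in $\mathbb X$. Hence $U_{\alpha_nB}\to U_{\alpha B}$ pointwise. The convergence is locally uniform because potentials are $1$-Lipschitz. Moreover,

$$
U_\beta(k)-U_{\alpha_nB}(k)\le U_\beta(k)-|k-\bar x|,
$$

and the right side vanishes at $\pm\infty$. Together with (2.2), this yields

$$
\varepsilon_n:=\sup_k\big(U_\beta(k)-U_{\alpha_nB}(k)\big)_+\longrightarrow0 .
$$

The function $\max\{U_{\alpha_n},\,U_{\tilde\beta_n}-\varepsilon_n\}$ is convex, has finitely many affine pieces, and lies between $U_{\alpha_n}$ and $U_{\alpha_nB}$. It is therefore the potential of a finitely supported law $\beta_n$, carried by $\operatorname{conv}(\operatorname{supp}\alpha_nB)\subset\mathbb X$. The pair $(\alpha_n,\beta_n)$ satisfies (2.2), and $U_{\beta_n}\to U_\beta$ pointwise. Thus $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weakly. Their first absolute moments converge as well, so both sequences are uniformly integrable.

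Let $J_x$ be $\operatorname{St}^2(I_x)$ in case (ii) and $\operatorname{St}(I_x)$ in case (iii). The finitely supported case provides $\pi_n\in\mathcal M(\alpha_n,\beta_n)$ carried by

$$
E:=\{(x,y)\in\mathbb X^2:\ y\in J_x\}.
$$

By tightness and uniform integrability, a subsequence converges weakly to some $\pi\in\mathcal M(\alpha,\beta)$.

It remains to check that $E$ is closed in $\mathbb X^2$. Let $(x_n,y_n)\in E$ converge to $(x,y)\in\mathbb X^2$. In case (ii), choose $x_n',x_n''$ such that

$$
I_{x_n}\cap I_{x_n'}\ne\emptyset,\qquad I_{x_n'}\cap I_{x_n''}\ne\emptyset,\qquad y_n\in I_{x_n''}.
$$

By our compactness assumption on the family $(I_x)$, the points $x_n'$ and $x_n''$ converge in $\mathbb X$ along a subsequence. The three relations pass to the limit by continuity of $l$ and $r$, so $(x,y)\in E$. Case (iii) is the same with $x_n'=x_n''$. The Portmanteau theorem now gives $\pi(E)=1$. ∎
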